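# The Limits of Regulating Filter Bubbles

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform can obey a rule against filter bubbles in two ways: it can show a minority's content to everyone, or it can show that content to no one. We ask whether a regulator who sees recommendations, but not preferences, can rule out the second response. We adopt the standard of Borgs, Chayes, Ikeokwu and Vitercik, under which every user sees every category at no less than $\gamma$ times its average rate, and we optimize over all constraints, taxes and history-dependent audits.

Suppose there are $k$ categories and $n\ge k$ users, and one user may be worth $R$ times as much to the platform as another. We determine, up to absolute constants, the largest fraction of her ideal utility that can be promised to every user. It has a phase transition at $\gamma=1/(1+R)$. Below the threshold, the optimum tends to exactly $1-(1+R)\gamma$ as $k$ grows, and imposing the standard as a hard cap attains this limit. Above it, every regulation that enforces the standard leaves a constant fraction of users with utility $O(1/k)$ on some instance, although an informed regulator could give everyone $1-\gamma$. At the threshold the optimum is $\Theta(k^{-1/3})$, attained by a new regulation that is polynomially better than both caps and floors. We find the corresponding thresholds for nonlinear caps and for symmetric convex restrictions on audiences. Finally, we show that polling $\Theta(k\log k)$ users is necessary and sufficient to overcome the barrier.

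## 1 Introduction

Proposals to regulate recommender systems often require that users see content from outside their own interests. Celis et al. [4] do this with fixed bounds on how often each category is shown. Borgs, Chayes, Ikeokwu and Vitercik [3] propose an adaptive standard: each user must see each category at least $\gamma$ times as often as the average user does. Their central concern is *tyranny of the majority*, in which the platform complies at the expense of users with uncommon tastes. They show that their standard avoids it when there are two categories, two opposed groups, and $\gamma\le 1/2$.

This leaves the general question open. Can a regulator make a revenue-maximizing platform break filter bubbles while continuing to serve every user?

The difficulty is that an adaptive standard makes minority content expensive. For each unit shown to a small group, about $\gamma/(1-\gamma)$ units must be shown to outsiders, and the platform may prefer to drop the category. The regulator could respond with a subsidy. But it does not know which category the group likes, so the platform may collect the subsidy by showing the group a mainstream category instead. We determine how far any regulation can get in the face of these two responses.

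### 1.1 Our contributions

#### 1.1.1 Modeling contributions

We treat the regulation itself as the object to be optimized. A regulation is an arbitrary tax on the recommendations, possibly infinite or negative. It must induce recommendations that meet the $\gamma$-standard, and its *guarantee* is the fraction of her ideal utility that every user receives on every instance. We separate revenue from utility by giving each user a weight in $[1,R]$. We write $\alpha^*$ for the best possible guarantee. Section 2 has the formal definitions.

#### 1.1.2 Technical contributions

Throughout the paper, $x_+=\max\{x,0\}$ and
$$d=1-(1+R)\gamma,\qquad K=1+\gamma k .$$

**Theorem 1.** *For all $n\ge k\ge2$, $\gamma\in(0,1)$ and $R\ge1$,*
$$
\alpha^*=\begin{cases}
\Theta(d) & \text{if } d\ge K^{-1/3},\\[2pt]
\Theta(K^{-1/3}) & \text{if } |d|\le K^{-1/3},\\[2pt]
\Theta\!\left(\dfrac{1}{K\min\{d^2,1\}}\right) & \text{if } d\le -K^{-1/3}.
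\end{cases}
$$
*Moreover, $d_+\le\alpha^*\le d_++O(K^{-1/4})$. All implied constants are absolute.*

A regulator who knew the preferences could guarantee $1-\gamma$. Ignorance therefore multiplies the burden on the worst-off user by exactly $1+R$ in the limit of many categories, until nothing of her utility is left.

**Optimal regulations.** The cap of [3] is asymptotically optimal below the threshold. Fixed floors in the style of [4] are optimal up to constants well above it. At the threshold both guarantee only $O(1/K)$. Section 4 introduces *floors with offsets*, which achieve the optimal order in and around the critical window.

**Key challenge.** The platform must be compensated for serving unpopular categories, but only the platform knows which categories these are. We compensate it by relaxing the floor of the category that it serves. This relief is valuable exactly to the extent that the category is unpopular.

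**Limits on every regulation.** Section 5 proves the matching impossibility results. They also hold for history-dependent audits of a platform that is learning. We identify the critical size below which a group cannot be protected. For $R=9$ and $\gamma=0.2$, it is half of the population.

**Key challenge.** An arbitrary tax has no structure to analyze. We use only the platform's ability to imitate its own behavior on another instance. To get the exact limit, we construct instances in which many minorities lose their favorite content at once, so that the shared content cannot compensate all of them.

**Other standards.** Section 6 shows that the threshold is not peculiar to the linear standard. For a nonlinear cap, it is determined by the slope at zero. For a symmetric convex restriction on audiences, a guarantee independent of $k$ is possible exactly when one user may make up more than $R/(1+R)$ of a category's audience.

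**Polling.** Section 7 shows that asking $O(k\log k)$ random users for a favorite category restores a guarantee close to $1-\gamma$, whatever $n$ and $R$ are. With $o(k\log k)$ answers, the limit $d_+$ cannot be improved.

### 1.2 Related work

The closest work is that of Borgs et al. [3], from which we take the standard and the concern for minorities. Our results differ in three ways.

- *Objective.* They bound the platform's regret under three given regulations. We bound users' utility under all regulations.
- *Preferences.* Their equity result gives each user at least $1-\gamma$ in a two-group example. With general preferences and $R=1$, the limiting guarantee is $(1-2\gamma)_+$, and no other regulation improves it.
- *Open directions.* They ask about the precise effect of their constraints on utility, about wealth disparities that separate revenue from utility, and about caps that scale nonlinearly. Theorems 1 and 12 answer these questions for worst-case user utility.

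Baumann et al. [2] study the trade-off between engagement and diversity. Cen and Shah [6] design audits of algorithmic filtering, and Cen, Mądry and Shah [5] regulate feeds against a user-driven baseline. Peysakhovich, Kroer and Usunier [9] implement fairness constraints in markets through taxes and subsidies. Hu and Chen [8] show that particular fairness constraints can harm their intended beneficiaries.

Haupt [7] studies a recommender with noisy measurements, which serves minority content only after signals that make the minority the likelier type. The same comparison of two masses underlies our threshold, and we show that no tax can undo it. Regulating a privately informed firm is a classical problem [1], and the monotonicity inequality that we use is standard in mechanism design [10]. We know of no earlier result that determines the optimal guarantee over all regulations of this kind.

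## 2 Notation and model

We write $e_j$ for a coordinate vector, $\mathbf 1_C$ for the indicator vector of a set $C$, and $\mathbf 1$ for the all-ones vector. A bar denotes an average over users, as in $\bar p=\frac1n\sum_i p_i$.

**Problem definition.** There are $n\ge2$ users and $k\ge2$ categories. User $i$ has a utility vector $u_i\in[0,1]^k$ with $\max_j u_{ij}=1$. A category with $u_{ij}=1$ is a *favorite* of hers. She also has a weight $w_i\in[1,R]$, and the platform earns $\mu_{ij}=w_iu_{ij}$ in expectation by showing her category $j$. The matrix $\mu$ is the *instance*.

A *profile* $p=(p_1,\dots,p_n)$ assigns each user a distribution on $[k]$. User $i$'s utility is $u_i\cdot p_i$, and the platform's revenue is
$$\langle\mu,p\rangle=\frac1n\sum_i\mu_i\cdot p_i .$$
A profile *meets the standard* if
$$p_{ij}\ge\gamma\bar p_j\qquad\text{for all } i,j. \tag{1}$$

**Interaction between regulator and platform.** The regulator knows $n,k,\gamma$ and $R$, but not $\mu$. It announces a *regulation* $\Phi$, which is a lower semicontinuous function from profiles to $\mathbb R\cup\{+\infty\}$ that is finite somewhere. A hard constraint is the case in which $\Phi$ takes only the values $0$ and $+\infty$. The platform then plays a *response*, meaning a maximizer of $\langle\mu,p\rangle-\Phi(p)$. Section 5.4 treats repeated interaction with a platform that has to learn $\mu$.

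**Regulator's goal.** A regulation *enforces the standard* if every response on every instance satisfies (1). It *guarantees* $\alpha$ if every such response has $u_i\cdot p_i\ge\alpha$ for all $i$. We define $\alpha^*$ as the supremum of the guarantees of regulations that enforce the standard.

**The informed benchmark.** A regulator who knew a favorite $f(i)$ of each user could dictate
$$p_i=(1-\gamma)e_{f(i)}+\frac\gamma n\sum_l e_{f(l)} .$$
This profile satisfies (1) and gives everyone at least $1-\gamma$. The further losses in Theorem 1 are thus caused by incentives and information.

## 3 A first attempt: caps and floors

The *cap* imposes (1) as a hard constraint. It is Formulation 1 of [3].

**Lemma 2.** *Let $B$ be a set of $\beta n$ users with the same utility vector. Every response to the cap gives each of them utility at least $1-(1+R)\gamma(1-\beta)$. In particular, the cap guarantees $d_+$.*

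*Proof.* A profile $p$ satisfies (1) if and only if
$$p_i=(1-\gamma)q_i+\gamma\bar q \tag{2}$$
for some profile $q$. Indeed, (2) implies $\bar p=\bar q$, and conversely we can take $q_i=(p_i-\gamma\bar p)/(1-\gamma)$. In these variables the revenue is
$$\frac1n\sum_l\theta_l\cdot q_l,\qquad\text{where } \theta_l=(1-\gamma)\mu_l+\gamma\bar\mu .$$
In a response, each $q_l$ therefore maximizes $\theta_l\cdot q_l$.

Let $u$ be the common utility vector of $B$, and let $s=1-\gamma(1-\beta)$. For $l\in B$ we have $\theta_l=c_lu+v$, with $c_l\ge s$ and $v\in[0,R(1-s)]^k$. Comparing $q_l$ with a favorite category gives $s(1-u\cdot q_l)\le R(1-s)$. For $i\in B$, the mixture (2) puts total weight $s$ on the $q_l$ with $l\in B$. Hence $u\cdot p_i\ge s-R(1-s)$, which is the claimed bound. For the last assertion, take $B$ to be a single user. ∎

The *floor regulation* requires $p_{ij}\ge\gamma/K'$ for all $i,j$, where $K'=1+\gamma(k-1)$.

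**Lemma 3.** *The floor regulation enforces the standard and guarantees $1/K'\ge1/K$.*

*Proof.* No feasible entry exceeds $1-(k-1)\gamma/K'=1/K'$, so (1) holds. The platform optimizes each user's distribution separately, and it can put mass $1/K'$ on her favorite. ∎

Neither regulation does well at the threshold. Under floors, a user who likes only one category receives exactly $1/K'$.

For the cap, give user 1 weight $1$ and utility $(1-t)\mathbf 1+te_1$. Give everyone else weight $R$ and utility $\mathbf 1-e_1$. Let $s=1-\gamma+\gamma/n$. If $t<R(1-s)/s$, then category 1 is the strictly smallest coordinate of every $\theta_l$. Nobody sees it, and user 1 receives $1-t$. When $d=0$, this shows that the cap guarantees at most $1/(ns)\le2/n$.

## 4 Floors with offsets

Our regulation devotes half of each feed to content personalized under the cap. The other half is common to all users and has a floor in each category. The platform can lower a category's floor by using that category in the personalized half.

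Fix $\kappa\in(0,1]$ and let $a=1/(2\gamma k\kappa^2)$. The platform chooses vectors $x_1,\dots,x_n,y\in\mathbb R^k_{\ge0}$, each of total mass $1/2$, and plays
$$p_i=(1-\gamma)x_i+\gamma\bar x+y ,$$
subject to
$$y_j\ \ge\ F_j(x):=\Big(\frac1{2k}-\frac{\kappa\gamma}{n}\sum_i\min\{x_{ij},a\}\Big)_+\qquad\text{for all } j .$$
Each $F_j$ is convex and piecewise linear, and $\sum_jF_j\le1/2$. The allowed profiles therefore form a nonempty polytope, and a response can be computed by a linear program of size $O(nk)$. No money changes hands.

**Theorem 4.** *Floors with offsets enforce the standard and guarantee*
$$\frac12\min\Big\{\frac{1-\gamma}{\gamma k\kappa^2},\ d+\kappa\gamma R\Big\}.$$

For example, when $R=1$ and $\gamma=1/2$, the choice $\kappa=(2/k)^{1/3}$ guarantees $\frac14(2/k)^{1/3}$.

*Proof.* We have $\bar p=\bar x+y$, so $p_i-\gamma\bar p=(1-\gamma)(x_i+y)\ge0$. Thus (1) holds.

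Let $(x,y)$ represent a response. Let $j^*$ maximize $\bar\mu_j$, and define $G_j=\bar\mu_{j^*}-\bar\mu_j\in[0,R]$. Given $x$, it is optimal to meet each floor exactly and put the rest of $y$ on $j^*$. After dropping a constant and multiplying by $n$, we see that $x$ maximizes
$$\Psi(x)=\sum_i\big((1-\gamma)\mu_i-\gamma G\big)\cdot x_i-n\sum_jG_jF_j(x).$$

Suppose $x_{ij'}>0$, and move a small amount of user $i$'s mass from $j'$ to another category $j$. Then $F_{j'}$ rises at rate at most $\kappa\gamma/n$. The floor $F_j$ does not rise, and it falls at rate $\kappa\gamma/n$ if $x_{ij}<a$ and $F_j(x)>0$. Let $I_{ij}\in\{0,1\}$ indicate that both of these conditions hold. The move cannot increase $\Psi$, so
$$(1-\gamma)(\mu_{ij}-\mu_{ij'})+\gamma(1-\kappa)G_{j'}\ \le\ \gamma(1-\kappa I_{ij})G_j . \tag{3}$$

We next show that a floor is exhausted only when its category has a substantial audience:
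$$F_j(x)=0\quad\Longrightarrow\quad G_j\le(1-\kappa)R. \tag{4}$$
This is clear for $j=j^*$. For any other $j$, let $Z=\{l:x_{lj}>0\}$. If $F_j(x)=0$, then $\frac1{2k}\le\kappa\gamma a|Z|/n$, which means $|Z|\ge\kappa n$. For $l\in Z$, apply (3) to the move from $j$ to $j^*$. Since $G_{j^*}=0$, it gives $\mu_{lj^*}\le\mu_{lj}$. Every user outside $Z$ has $\mu_{lj^*}-\mu_{lj}\le R$. Averaging over users proves (4).

Now fix a user $i$ and one of her favorites $j$. If $x_{ij}\ge a$, her utility is at least $(1-\gamma)a$, which is the first term of the guarantee.

Suppose instead that $x_{ij}<a$. Then either $I_{ij}=1$ or $F_j(x)=0$. In both cases the right side of (3) is at most $\gamma(1-\kappa)R$. Since $w_i\ge1$, every $j'$ in the support of $x_i$ satisfies
$$(1-\gamma)(1-u_{ij'})\le\gamma(1-\kappa)R ,$$
where the case $j'=j$ is trivial. Equivalently, $(1-\gamma)u_{ij'}\ge d+\kappa\gamma R$. As $x_i$ has mass $1/2$, her utility is at least $\frac12(d+\kappa\gamma R)$. ∎

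## 5 Limits on every regulation

Let $p$ and $p'$ be responses to the same regulation on instances $\mu$ and $\mu'$. Adding the two optimality inequalities cancels the taxes and gives
$$\langle\mu-\mu',\,p-p'\rangle\ge0. \tag{5}$$
We call an assignment of profiles to instances *monotone* if every pair satisfies (5). This is the only consequence of optimality that we use. The bounds therefore hold even if ties are broken in the regulator's favor.

### 5.1 Instances with hidden favorites

Fix disjoint sets of users $A,B_1,\dots,B_m$, where the $B_r$ are nonempty and of equal size. Let $B=\bigcup_rB_r$ and $|B|=\beta n$. Fix disjoint blocks $C_1,\dots,C_m\subseteq[k]$, and candidate sets $H_r\subseteq C_r$ with at least $h$ elements each. Finally, fix $t\in(0,1]$ and a set of categories $L\supseteq\bigcup_rH_r$ with $|L|>m$. Unless stated otherwise, $L=[k]$.

For each $J=(j_1,\dots,j_m)\in\prod_rH_r$, define an instance by
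$$
\mu_i^J=\begin{cases}(1-t)\mathbf 1_{C_r}+te_{j_r}&\text{if } i\in B_r,\\[2pt] R\big(\mathbf 1_L-\sum_re_{j_r}\big)&\text{if } i\in A.\end{cases}
$$
Any remaining users have preferences and weights that do not depend on $J$. Thus each minority $B_r$ has one favorite, and the users in $A$ dislike it. The regulator may know everything except $J$.

We measure exposure to the hidden favorites by
$$X_A(p,J)=\frac1n\sum_{i\in A}\sum_rp_{ij_r},\qquad X_B(p,J)=\frac1n\sum_r\sum_{i\in B_r}p_{ij_r}.$$

**Lemma 5.** *Let $S$ contain at least half of the tuples $J$, and let $(p^J)_{J\in S}$ be monotone. Let $g\in(0,1)$ satisfy $z:=g-t(1-g)/R>0$. Suppose that*
$$X_A\ge g\,(X_A+X_B)\quad\text{at } (p^J,J)\text{ for every } J\in S. \tag{6}$$
*Then $\mathbb E\,X_B(p^J,J)\le 2/(hz)$ when $J$ is uniform on $S$.*

*Proof.* Let $J$ and $J'$ be independent and uniform on $S$. Taking expectations in (5) gives
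$$\mathbb E\langle\mu^J,p^J\rangle\ge\mathbb E\langle\mu^J,p^{J'}\rangle .$$
We can write $\langle\mu^J,p\rangle=\ell(p)-RX_A(p,J)+tX_B(p,J)$, where $\ell$ does not depend on $J$. The terms $\ell(p^J)$ and $\ell(p^{J'})$ have equal expectations, and $X_B\ge0$. Hence
$$\mathbb E\big[RX_A(p^J,J)-tX_B(p^J,J)\big]\le R\,\mathbb E\,X_A(p^{J'},J).$$
The blocks are disjoint, so any given category occurs in $J$ with probability at most $2/h$. Since $J$ is independent of $p^{J'}$, the right side is at most $2R/h$. On the left side, (6) gives
$$RX_A-tX_B\ge\big(Rg-t(1-g)\big)(X_A+X_B)\ge RzX_B .$$
Combining the two bounds proves the lemma. ∎

If $p^J$ meets the standard, each $i\in A$ has
$$\sum_rp^J_{ij_r}\ge\gamma\sum_r\bar p^J_{j_r}\ge\gamma(X_A+X_B).$$
So the standard implies (6) for every $g\le\gamma|A|/n$.

**Lemma 6.** *Let $\epsilon\in(0,1)$, let $t=\min\{1,(1-\epsilon)R\gamma/(1-\gamma)\}$, and suppose $|A|\ge(1-\epsilon/4)n$. Let $S$ contain at least half of the tuples, and let $(p^J)_{J\in S}$ be monotone and meet the standard. Then for some $J\in S$, some user in $B$ has utility at most*
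$$\Lambda+\frac4{\gamma h\beta\epsilon},\qquad\text{where } \Lambda=(1-t)\Big(1-\gamma+\frac\gamma m\Big).$$
*Furthermore, $\Lambda\le\min\{2d_++\epsilon,\ d_++\epsilon+1/m\}$. If $d<0$ and $\epsilon\le\frac12\min\{|d|,1\}$, then $\Lambda=0$.*

*Proof.* Apply Lemma 5 with $g=\gamma(1-\epsilon/4)$. Then
$$z=\gamma\Big(1-\frac\epsilon4\Big)-\frac{t(1-\gamma)}R-\frac{t\gamma\epsilon}{4R}\ \ge\ \gamma\Big(1-\frac\epsilon4\Big)-(1-\epsilon)\gamma-\frac{\gamma\epsilon}4=\frac{\gamma\epsilon}2 .$$
So some $J\in S$ has $X_B\le4/(\gamma h\epsilon)$. Let $p=p^J$.

A user $i\in B_r$ has utility $(1-t)p_i(C_r)+tp_{ij_r}$. Applying (1) to the categories outside $C_r$ gives $p_i(C_r)\le1-\gamma+\gamma\bar p(C_r)$. Since $\sum_r\bar p(C_r)\le1$, the average utility in $B$ is at most $\Lambda+X_B/\beta$. This proves the first assertion.

For the bounds on $\Lambda$, substitute $R\gamma=1-\gamma-d$ to get
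$$(1-t)(1-\gamma)=\big((1-\epsilon)d+\epsilon(1-\gamma)\big)_+ . \tag{7}$$
This is at most $d_++\epsilon$, so $\Lambda\le d_++\epsilon+1/m$. It also gives
$$\Lambda\le1-t\le \frac{d_+}{1-\gamma}+\epsilon\le2d_++\epsilon,$$
because $d>0$ forces $\gamma<1/2$. Under the last hypothesis of the lemma, $(1-\epsilon)|d|\ge\epsilon$, so (7) vanishes. ∎

### 5.2 Proof of Theorem 1

**Achievability.** Lemma 2 gives $\alpha^*\ge d_+$, which covers the first regime. In the other two regimes, let $\epsilon=\max\{|d|,K^{-1/3}\}$. We must show that
$$\alpha^*=\Omega\Big(\frac1{K\min\{\epsilon^2,1\}}\Big).$$
If $\epsilon\ge1/8$, this follows from Lemma 3.

Otherwise $(1+R)\gamma\in[7/8,9/8]$, so both $1-\gamma$ and $\gamma R$ are at least $7/16$. Apply Theorem 4 with $\kappa=8\epsilon$. Its two terms satisfy
$$\frac{1-\gamma}{\gamma k\kappa^2}\ge\frac7{1024\,K\epsilon^2},\qquad d+\kappa\gamma R\ge\epsilon\ge\frac1{K\epsilon^2}.$$

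**Impossibility.** If $K<100$, every rate in the theorem is at least $1/100$, so the bound $\alpha^*\le1$ suffices. Assume $K\ge100$.

Given $m$ and $\epsilon$ with $4m/\epsilon\le k$, take blocks $H_r=C_r$ of size $h=\lfloor k/m\rfloor\ge k/(2m)$. Take groups $B_r$ of size $\lfloor\epsilon n/(4m)\rfloor$, and let $A$ contain everyone else. Since $n\ge k$, we have $\epsilon/8\le\beta\le\epsilon/4$. For any regulation that enforces the standard, choose one response for each $J$. Lemma 6 and $\gamma k\ge K/2$ give
$$\alpha^*\le\Lambda+\frac{128\,m}{K\epsilon^2}.$$

We use three choices of parameters. Each satisfies $4m/\epsilon\le8\sqrt K\le K-1\le k$.

1. With $m=1$ and $\epsilon=K^{-1/3}$, we get $\alpha^*\le2d_++129K^{-1/3}$. This covers the first two regimes.
2. If $d\le-K^{-1/3}$, take $m=1$ and $\epsilon=\frac12\min\{|d|,1\}$. Then $\Lambda=0$, so $\alpha^*\le512/(K\min\{d^2,1\})$.
3. With $m=\lceil K^{1/4}\rceil$ and $\epsilon=K^{-1/4}$, we get $\alpha^*\le d_++258K^{-1/4}$. ∎

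### 5.3 Who is excluded

Above the threshold, the harm can fall on a constant fraction of the population.

**Corollary 7.** *Suppose $d<0$, and let $\beta^*=1-\frac1{(1+R)\gamma}$. Let $\beta n\in[n]$.*

1. *If $\beta<\beta^*$, then for every regulation that enforces the standard, there is an instance and a response in which $\beta n$ users with identical preferences have average utility at most $\dfrac2{\gamma k\beta(\beta^*-\beta)}$.*
2. *If $\beta>\beta^*$, the cap gives every member of every such group utility at least $(1+R)\gamma(\beta-\beta^*)$.*

*Proof.* For part 1, use Lemma 5 with $m=1$, $t=1$, $H_1=C_1=[k]$, $A=[n]\setminus B$ and $g=\gamma(1-\beta)$. Then
$$z=\frac{(1+R)\gamma(\beta^*-\beta)}R\ge\gamma(\beta^*-\beta),$$
and the average utility in $B$ is $X_B/\beta$. Part 2 restates Lemma 2. ∎

One motivation for the cap in [3] is that it does not force unwanted content on users. If we insist on this, the threshold is sharp already with two categories. Call a regulation *Paretian* if no response shows a category $j$ when there is a category $j'$ that all users strictly prefer to $j$. The next result is proved in Appendix A.

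**Proposition 8.** *For all $n,k\ge2$, a Paretian regulation can enforce the standard with a positive guarantee if and only if $(1+R)\gamma(1-1/n)<1$.*

### 5.4 Repeated interaction and learning

We now return to the bandit setting of [3]. In each of $T$ rounds the platform plays a profile, categories are drawn from it, and the platform observes independent rewards with means $\mu_{ij}$. Fix one family of bounded reward distributions for each $\mu$.

An *auditing scheme* is a publicly committed, possibly randomized rule for each horizon. It may exchange messages with the platform, restrict its play and charge taxes, which are bounded for each $T$. It may use the entire history of messages, profiles and displayed categories, but it does not see rewards. All three formulations in [3] are auditing schemes.

A platform has *no regret* if, on each instance, its expected after-tax payoff is within $o(T)$ of the best achievable on that instance. Its policy may or may not depend on $\mu$. Let $p^T(\mu)$ be the expected empirical distribution of the content shown to each user. We apply the terms "enforces" and "guarantees" to the limit points of $p^T(\mu)$, over all no-regret platforms.

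**Proposition 9.** *Theorem 1 holds for auditing schemes. Its upper bounds hold for each no-regret platform separately.*

The proof is in Appendix A.

## 6 Other standards

One might hope to avoid the threshold by replacing (1). We consider two broad families of replacements, with "enforces" and "guarantees" defined as before. The proofs are in Appendix B.

### 6.1 Restrictions on audiences

The *audience* of a category that is shown to someone is the distribution $(p_{ij}/\sum_lp_{lj})_{i\in[n]}$. An *audience standard* requires all audiences to lie in a closed, convex, permutation-invariant set $\mathcal A$ of distributions on $[n]$. Let $s=\max_{\pi\in\mathcal A}\pi_1$ be the largest share that one user may hold. Here a user can also represent one of $n$ demographic groups of equal size.

**Theorem 10.** *Fix $n$, $R$ and $\mathcal A$ with $1/n<s<1$, and let $D=s-R(1-s)$. The best guarantee $\alpha^*_{\mathcal A}$ among regulations that enforce $\mathcal A$ satisfies*
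$$D_+\le\alpha^*_{\mathcal A}\le D_+/s+o(1)\qquad\text{as } k\to\infty .$$
*In particular, it stays bounded away from zero if and only if $s>R/(1+R)$. In that case a cap is asymptotically within a factor $2$ of optimal.*

**Example 11.** The ratio rule $p_{ij}\ge\lambda p_{i'j}$ for all $i,i',j$ has $s=1/(1+(n-1)\lambda)$. It admits a guarantee independent of $k$ exactly when $R(n-1)\lambda<1$. A four-fifths rule fails this test with three groups even when $R=1$. With two groups, it fails once $R\ge5/4$.

### 6.2 Nonlinear caps

A *nonlinear cap* is the standard $p_{ij}\ge\phi(\bar p_j)$, where $0\le\phi(x)\le x$.

**Theorem 12.** *Fix $R$ and $\phi$, and suppose that $\phi(x)/x\to\gamma_0$ as $x\downarrow0$. For all sufficiently large $n$ and $k$, the best guarantee among regulations that enforce this standard is $\Omega(1)$ if $\gamma_0<1/(1+R)$, and $O(1/k)$ if $\gamma_0>1/(1+R)$. The constants depend only on $R$ and $\phi$.*

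Thus a standard that promises rarely shown content a wide reach leads the platform to withdraw that content, however lenient the standard is elsewhere.

## 7 Polling users

Suppose each user has a declared favorite $f(i)$, which is part of the instance. The regulator samples $N$ users uniformly with replacement and learns their identities and declared favorites. It then chooses a regulation, possibly at random. It *succeeds at level $\alpha$* if every response on the true instance meets (1) and gives every user utility at least $\alpha$.

**Theorem 13.**

1. *Let $\epsilon,\delta\in(0,1/2)$ and $N\ge k\ln(k/\delta)/\epsilon^2$. There is a regulator that, for all $n$ and $R$ and on every instance, succeeds at level $(1-\gamma)(1-2\epsilon)$ with probability at least $1-\delta$.*
2. *Fix $\gamma$, $R$ and $\alpha>d_+$. There is $c>0$ such that, for all sufficiently large $k$ and all $n\ge k$, no regulator with $N\le ck\ln k$ succeeds at level $\alpha$ with probability at least $2/3$ on every instance.*

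The guarantee in part 1 covers every user, including those who were not polled. The regulator combines the cap with floors set by upper confidence bounds on each category's popularity. The floors already supply the exposure that the cap would demand, so serving a minority imposes no further cost on the platform. The proof is in Appendix C.

## 8 Conclusions and discussion

When there are many categories, a regulator who observes only recommendations can demand cross-exposure up to $\gamma=1/(1+R)$ and no further without allowing some users to be abandoned. Below this threshold, the cap of [3] is asymptotically the best available rule. Above it, a guarantee independent of $k$ requires outside information about preferences, and a poll whose size does not depend on the population suffices.

Our guarantees concern the worst case over fixed preferences, and the poll assumes truthful answers. We have not determined the leading constant inside the critical window, or the exact limit for general audience standards. It would also be useful to know how the threshold changes when several platforms compete for the same users.

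## A Proofs about Paretian regulations and learning (Section 5)

*Proof of Proposition 8.* Let $s=1-\gamma(1-1/n)$. The stated condition is equivalent to $s>R(1-s)$.

The cap is Paretian, because a category that all users strictly rank below $j'$ maximizes no $\theta_l$. By Lemma 2 with $\beta=1/n$, it guarantees $s-R(1-s)$. This proves sufficiency.

Now suppose $s\le R(1-s)$, and fix a Paretian regulation that enforces the standard. Give user 1 weight $1$, and give the set $A$ of all other users weight $R$. Fix $t\in(0,1)$ and $\delta>0$ with $t+\delta<1-\delta$. Consider two instances:

- In $\mu'$, all users have utility $\mathbf 1-\delta e_1$. A response $p'$ never shows category 1.
- In $\mu$, user 1 has utility $(1-t)\mathbf 1+te_1$, and the others have $\mathbf 1-e_1$. Let $p$ be a response.

Let $X_A=\frac1n\sum_{i\in A}p_{i1}$ and $X_B=p_{11}/n$. Multiples of $\mathbf 1$ contribute nothing to (5), so that inequality reads
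$$(t+\delta)X_B\ge R(1-\delta)X_A .$$
The standard gives $X_A\ge(1-s)(X_A+X_B)$, and hence $RX_A\ge \frac{R(1-s)}sX_B\ge X_B$. Together these force $X_B=0$. User 1 therefore receives $1-t$, and $t$ can be arbitrarily close to $1$. ∎

*Proof of Proposition 9.* Fix a scheme and a no-regret platform, and let $\tau_T(\mu)$ be its expected total tax. On instance $\mu$, the platform could ignore its rewards and run its policy for $\mu'$ on rewards simulated from $\mu'$. The history seen by the regulator would then be distributed as it is under $\mu'$. The platform's expected payoff would be $nT\langle\mu,p^T(\mu')\rangle-\tau_T(\mu')$. Therefore
$$nT\langle\mu,p^T(\mu)\rangle-\tau_T(\mu)\ \ge\ nT\langle\mu,p^T(\mu')\rangle-\tau_T(\mu')-o(T).$$
Adding the same inequality with $\mu$ and $\mu'$ exchanged gives (5) up to an error $o(1)$.

Each upper bound in Section 5.2 uses finitely many instances. We can thus pass to a subsequence of horizons along which $p^T$ converges on all of them. The limits form a monotone assignment, and Lemma 6 applies.

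For achievability, each of our three regulations restricts the profile to a polytope. Impose this restriction in every round. By convexity, $p^T(\mu)$ lies in the polytope. Since the platform has no regret, $\langle\mu,p^T(\mu)\rangle$ converges to the maximum revenue over the polytope. Every limit point is therefore a response, so Lemmas 2 and 3 and Theorem 4 apply. ∎

## B Proofs about other standards (Section 6)

*Proof of Theorem 10.* Take $\pi\in\mathcal A$ with $\pi_1=s$, and average it over the permutations that fix user 1. This shows that $\mathcal A$ contains $\big(s,\frac{1-s}{n-1},\dots,\frac{1-s}{n-1}\big)$ and all its permutations.

Consider the cap with $\gamma=(1-s)n/(n-1)\in(0,1)$. By (2), every audience that it allows is a convex combination of these vectors. So this cap enforces $\mathcal A$, and Lemma 2 with $\beta=1/n$ shows that it guarantees $D_+$.

For the upper bound, use Lemma 5 with $m=1$, $B=\{1\}$, $A=[n]\setminus\{1\}$ and $H_1=C_1=[k]$. The audience standard gives (6) with $g=1-s$. For any $t\in(0,1]$ with $t<R(1-s)/s$, we have $z>0$, and on some instance user 1 receives at most $1-t+2n/(kz)$. Letting $k\to\infty$ and then optimizing $t$ gives
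$$\limsup_{k\to\infty}\alpha^*_{\mathcal A}\le\Big(1-\frac{R(1-s)}s\Big)_+=\frac{D_+}s .$$
Finally, $D>0$ implies $s>1/2$, which gives the factor $2$. ∎

*Proof of Theorem 12.* Suppose first that $\gamma_0<1/(1+R)$. Choose $\gamma$ strictly between these two numbers, and choose $x_0\in(0,1]$ with $\phi(x)\le\gamma x$ on $[0,x_0]$. Allow exactly the profiles (2) in which every $q_{ij}\le x_0$. This set is nonempty when $k\ge1/x_0$. Its profiles have $\bar p_j\le x_0$, so they satisfy $p_{ij}\ge\gamma\bar p_j\ge\phi(\bar p_j)$.

Consider a response and a user $i$ with favorite $j$. If $q_{ij}=x_0$, she receives at least $(1-\gamma)x_0$. Otherwise, every $j'$ in the support of $q_i$ has $\theta_{ij'}\ge\theta_{ij}$. This implies $(1-\gamma)(1-u_{ij'})\le\gamma R$, so she receives at least $1-(1+R)\gamma>0$.

Suppose next that $\gamma_0>1/(1+R)$. Again choose $\gamma$ strictly between the two, and choose $x_0>0$ with $\phi(x)\ge\gamma x$ on $[0,x_0]$. With $\beta^*$ as in Corollary 7, let $\beta_0=\min\{(1-\gamma)x_0,\beta^*/2\}$. Use the instances from that corollary with $|B|=\lfloor\beta_0n\rfloor$. For large $n$ we have $\beta\in[\beta_0/2,\beta_0]$.

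In these instances $X_A+X_B=\bar p_{j_1}$. If this sum is at most $x_0$, the nonlinear cap gives (6) with $g=\gamma(1-\beta)$. If it exceeds $x_0$, then $X_B\le\beta\le(1-\gamma)(X_A+X_B)$, and (6) holds again. The proof of Corollary 7 now bounds the average utility in $B$ by $O(1/k)$ on some instance. ∎

## C Proofs about polling (Section 7)

*Proof of Theorem 13, part 1.* Let $\rho_j$ be the fraction of users who declare $j$, and let $\hat\rho_j$ be the corresponding fraction in the poll. By the Chernoff bound and a union bound, with probability at least $1-\delta$ every $j$ satisfies
$$\rho_j-\hat\rho_j\le\sqrt{\frac{2\rho_j\ln(k/\delta)}N}\le\epsilon\rho_j+\frac\epsilon{2k}.$$
On this event,
$$v_j:=\frac{\hat\rho_j+\epsilon/(2k)}{1-\epsilon}\ge\rho_j\qquad\text{for all } j.$$
Let $V=\sum_jv_j=(1+\epsilon/2)/(1-\epsilon)$, and define
$$y_j=\frac{\gamma v_j}{1-\gamma+\gamma V},\qquad b=1-\sum_jy_j=\frac{1-\gamma}{1-\gamma+\gamma V}.$$
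The regulator imposes (1) together with the floors $p_{ij}\ge y_j$. These constraints are always feasible, since the platform can give everyone the same distribution.

Consider the profile $p_i=be_{f(i)}+y$. It satisfies (1) whenever $(1-\gamma)y_j\ge\gamma b\rho_j$ for all $j$, and this is exactly the condition $v_j\ge\rho_j$. It also maximizes every user's utility simultaneously among profiles that obey the floors. Since weights are positive, every response must give each user the same utility as this profile does. That utility is at least
$$b\ge\frac{1-\gamma}V\ge(1-\gamma)(1-2\epsilon).\qquad∎$$

*Proof of Theorem 13, part 2.* Choose constants $\epsilon\in(0,1)$, $m\in\mathbb N$ and $Q\ge1$, in that order, such that
$$d_++\epsilon+\frac1m+\frac8{\gamma Q\epsilon}<\alpha. \tag{8}$$
Let $t$ be as in Lemma 6, and let $c=1/(12Q)$. We construct a random instance on which the regulator succeeds with probability at most $1/2+o(1)$.

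Choose disjoint blocks $C_1,\dots,C_m\subseteq[k-1]$, each of size $\lfloor(k-1)/m\rfloor$. For each block, set aside $\lfloor\sqrt k\rfloor$ groups of $\lceil Qn/k\rceil$ users, with all groups disjoint. Each group is a fraction between $Q/k$ and $2Q/k$ of the population. Assign the groups of block $r$ distinct favorites in $C_r$, uniformly at random and independently across blocks. A member of a group with favorite $j\in C_r$ has $\mu_i=(1-t)\mathbf 1_{C_r}+te_j$ and declares $j$.

The remaining users form $A$. They have weight $R$, utility $0$ on all the assigned favorites and utility $1$ elsewhere. They all declare category $k$. For large $k$, we have $|A|\ge(1-\epsilon/4)n$.

If $N\le ck\ln k$ and $k$ is large, the poll misses any given group with probability at least
$$(1-2Q/k)^N\ge e^{-3QN/k}\ge k^{-1/4}.$$
These events are pairwise negatively correlated, because $(1-2x)^N\le(1-x)^{2N}$ for $x\in[0,1/2]$. The number of missed groups in a block thus has mean $\Omega(k^{1/4})$ and variance at most its mean. By Chebyshev's inequality, with probability $1-o(1)$ every block has a missed group.

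Condition on sampled identities with this property, and let $B_r$ be the first missed group of block $r$. Condition also on the favorites of all other groups and on the regulator's randomness. This fixes the regulation. The favorites $J$ of $B_1,\dots,B_m$ remain uniform on $\prod_rH_r$, where $H_r$ consists of the categories in $C_r$ that no other group uses.

We are now in the setting of Section 5.1, with $L$ the complement of the other groups' favorites. For large $k$ we can take $h=k/(2m)$. Also $\beta\ge mQ/k$, so $h\beta\ge Q/2$. If the regulation succeeded at level $\alpha$ for at least half of the tuples $J$, Lemma 6 would contradict (8).

The overall success probability is therefore at most $1/2+o(1)$. For large $k$, it is below $2/3$ on some fixed instance. ∎
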